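# On the Best Achievable Accuracy of $K$-Shot Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallah, Mokhtari and Ozdaglar proved that Model-Agnostic Meta-Learning (MAML) with $K$ samples per task reduces the gradient norm of a nonconvex meta-objective to $O(\tilde\sigma/\sqrt K)$, where $\tilde\sigma$ is the gradient noise. Under the same assumptions, we determine up to absolute constants the smallest gradient norm that any algorithm can guarantee. It is
$$\min\{\rho r^2,\,Lr\},\qquad r=\alpha\min\Big\{\sigma,\ \frac{\tilde\sigma}{\sqrt K},\ \frac{\tilde\sigma\sqrt d}{K}\Big\}.$$
Here $d$ is the dimension, $\alpha$ is the inner stepsize, $\sigma$ measures task heterogeneity, and $L,\rho$ are the Lipschitz constants of the gradients and Hessians. In fixed dimension the optimal accuracy is therefore of order $K^{-2}$, a rate previously obtained with higher-order smoothness and higher moments. A new method, Signed MAML, comes within $\epsilon$ of this level in $O(1/\epsilon^2)$ iterations for every $\alpha<1/L$. The matching lower bound holds even with infinitely many tasks. We also quantify the effect of a finite number of tasks.

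## 1 Introduction

In few-shot learning, tasks are plentiful but each supplies little data. MAML (Finn et al., 2017) uses these tasks to learn an initialization from which one gradient step performs well. If task $i\sim p$ has loss $f_i(w)=\mathbb E_\theta[f_i(w,\theta)]$ on $\mathbb R^d$, the problem is
$$\min_w F(w):=\mathbb E_{i\sim p}\big[f_i(w-\alpha\nabla f_i(w))\big].\tag{1}$$

Fallah et al. (2020a, Theorem 5.12) gave the first guarantee for MAML on nonconvex losses. Suppose each iteration uses $B$ tasks, with inner and outer batches of sizes $D_{in}$ and $D_o$. For $\alpha\le 1/(6L)$, they show that $O(1/\epsilon^2)$ iterations produce a point with
$$\mathbb E\|\nabla F(w_\epsilon)\|\le O\Bigg(\sqrt{\frac{\sigma^2}{B}+\frac{\tilde\sigma^2}{BD_o}+\frac{\tilde\sigma^2}{D_{in}}}\Bigg)+\epsilon.\tag{2}$$
Additional tasks remove the first two terms under the root, but not the third. With $K$ samples per task, the guarantee stops at $\tilde\sigma/\sqrt K$.

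We ask how much of this error is unavoidable. A Taylor expansion improves it to $O(1/K)$, the mean squared error of an estimate of $\nabla f_i(w)$. No estimator has a smaller order of mean squared error in the worst case. However, $F$ is an average over tasks, and we show that errors made on different tasks can be arranged to cancel.

| Result | Regularity used | $K$-shot accuracy | Samples per task for accuracy $\epsilon$ |
|---|---|---|---|
| Fallah et al. (2020a) | Lipschitz Hessian, bounded variance | $O(K^{-1/2})$ | $O(\epsilon^{-2})$ |
| Standard Taylor bound (Section 3) | same | $O(K^{-1})$ | $O(\epsilon^{-1})$ |
| He and Kasiviswanathan (2023) | five bounded derivatives, fourth moments | $O(K^{-2})$ | $O(\epsilon^{-1/2})$ |
| **This paper** | Lipschitz Hessian, bounded variance | $\Theta(\min\{K^{-1},dK^{-2}\})$ | $\Theta(\min\{\epsilon^{-1},\sqrt{d/\epsilon}\})$ |

*Table 1: Gradient norm attainable with an unrestricted number of tasks. Parameters other than $K$, $d$ and $\epsilon$ are held fixed.*

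### 1.1 Our contributions

For integers $1\le n\le K$, define
$$\Phi(r):=\min\{\rho r^2,Lr\},\qquad r(K,n):=\alpha\min\Big\{\sigma,\ \frac{\tilde\sigma}{\sqrt K},\ \tilde\sigma\sqrt{\frac{d}{Kn}}\Big\}.\tag{3}$$

First, we introduce *Signed MAML (S-MAML)*, which gives each task a random weight that may be negative. It replaces the persistent error $\tilde\sigma/\sqrt{D_{in}}$ in (2) by $\Phi(r(D_{in},n))$, for any chosen $n\le D_{in}$ (Theorem 5.9). The price is a factor $e^{O(n)}$ in the task batch size. The iteration complexity remains $O(1/\epsilon^2)$, no assumption is added, and the stepsize range grows to $\alpha<1/L$.

Second, we prove that no algorithm can beat $\Phi(r(K,K))$ by more than a constant factor, however many tasks it sees (Theorem 5.11). The two bounds match in all of $K,d,\alpha,L,\rho,\sigma,\tilde\sigma$, with no logarithmic gap.

Third, with $N$ tasks in total, the optimal accuracy is of order $\Phi(r(K,n))$ with $n\asymp\min\{K,\log N\}$, up to an additive term polynomially small in $N$ (Corollary 5.12). In particular, the $K^{-2}$ rate in fixed dimension requires exponentially many tasks.

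These results concern attainable accuracy and the data needed from each task. We do not claim a better total sample complexity, and our absolute constants are far too large for practical use.

## 2 Related Work

Ji et al. (2022) extend (2) to several inner steps. Their persistent error is also of order $K^{-1/2}$, and for one step they require $\alpha<(\sqrt2-1)/L$. Fallah et al. (2020b) allow $\alpha\le1/L$ but assume bounded gradients.

Problem (1) is an instance of conditional stochastic optimization (Hu et al., 2020). Multilevel Monte Carlo methods reduce the total sample count for such problems (Hu et al., 2021; Şen et al., 2026). They occasionally draw a very large batch from one task, which the $K$-shot setting forbids. The closest algorithmic work is that of He and Kasiviswanathan (2023), who obtain bias $O(K^{-2})$ by extrapolation. They assume four bounded derivatives of the outer gradient and bounded fourth moments, and leave weaker smoothness to future work. Our bounds show that, with only a Lipschitz Hessian and bounded variance, the exponent survives at the cost of a necessary factor $d$.

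The closest statistical work concerns populations of coins, each tossed $K$ times. Tian et al. (2017) recover the distribution of their biases to the optimal Wasserstein error $\Theta(1/K)$, and treat several coins per individual with dimension-dependent constants. Vinayak et al. (2019) obtain the rate $1/\sqrt{K\log N}$ for $N$ coins in a range of larger $K$. Our lower bound uses the moment-matching principle of these papers, which also appears in Zhang and Amini (2026). Our upper bound must handle an unknown multivariate noise distribution with only two moments.

Our estimator is classical, but its design borrows from quantum mean estimation. There, Cornelissen et al. (2022) obtained error $\min\{n^{-1/2},\sqrt d/n\}$ from $n$ queries, up to logarithms. We take the Fourier readout from them and from Jordan (2005), and the Cayley transform of the samples from Kothari and O'Donnell (2023). The passage to polynomials is inspired by Beals et al. (2001), and the averaging in Lemma A.3 by the transducers of Belovs et al. (2024). Repeating coarse stages more often is familiar from phase estimation (Kimmel et al., 2015). No quantum result is used in our proofs.

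The outer loop uses the standard analysis of normalized steps (Zhang et al., 2020; Cutkosky and Mehta, 2020).

## 3 MAML with $K$ Samples per Task

Let $\tilde\nabla f_i(w,\mathcal D)$ and $\tilde\nabla^2f_i(w,\mathcal D)$ denote the averages of sample gradients and Hessians over a batch $\mathcal D$. When $w$ is clear, write
$$m_i=\nabla f_i(w),\qquad u_i=w-\alpha m_i,\qquad A_i=I-\alpha\nabla^2f_i(w).$$
Then $\nabla F(w)=\mathbb E_i[A_i\nabla f_i(u_i)]$. MAML estimates the three derivatives in this expression from independent batches.

**Definition 3.1.** A *$K$-shot algorithm* draws tasks independently from $p$. Each draw reveals $K$ independent sample losses $f_i(\cdot,\theta_1),\dots,f_i(\cdot,\theta_K)$ and nothing else about the task. The algorithm may be randomized, may store these functions, and may evaluate them and their derivatives anywhere.

This models a population so large that no task is met twice.

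The bias of MAML comes from its inner batch. The linear term of a Taylor expansion has mean zero, so
$$\big\|\mathbb E\,\nabla f_i\big(w-\alpha\tilde\nabla f_i(w,\mathcal D_{in})\big)-\nabla f_i(u_i)\big\|\le\frac{\rho\alpha^2\tilde\sigma^2}{2D_{in}}.$$
This familiar estimate gives the second row of Table 1.

## 4 Signed MAML (S-MAML)

**Definition 4.1.** A *signed estimator* is a random pair $(Z,W)\in\mathbb R^d\times\mathbb R$, computed from samples and internal randomness, such that $W$ is bounded and
$$\mu(S):=\mathbb E[W\,\mathbf 1\{Z\in S\}]$$
is a probability measure. We call $\mu$ its *weighted law*.

Since $W$ may be negative, $\mu$ can be much more concentrated than the ordinary law of $Z$.

**The meta-update.** Given a signed estimator $(Z_i,W_i)$ of $m_i$, take four further independent batches from task $i$: $\mathcal D_o,\mathcal D_o'$ of size $D_o$, and $\mathcal D_h,\mathcal D_h'$ of size $D_h$. Set
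$$\begin{aligned}V_i&=\tilde\nabla f_i(w-\alpha Z_i,\mathcal D_o)-\alpha\tilde\nabla^2f_i(w-\alpha Z_i,\mathcal D_h)\big(\tilde\nabla f_i(w,\mathcal D_o')-Z_i\big),\\ G_i&=W_i\big(I-\alpha\tilde\nabla^2f_i(w,\mathcal D_h')\big)V_i.\end{aligned}\tag{4}$$
The second term of $V_i$ cancels, in expectation, the error that is linear in $Z_i-m_i$.

> **Algorithm 1 (S-MAML).** Fix $1\le n\le D_{in}$. For $k=0,\dots,T-1$:
>
> 1. Draw $B$ fresh tasks.
> 2. If $r(D_{in},n)=\alpha\sigma$, draw $B$ additional tasks. Let $z$ be the average of their gradients at $w_k$, each computed from $D_{in}$ samples. Set $(Z_i,W_i)=(z,1)$ for every task of step 1.
> 3. Otherwise, for each task compute $n$ gradients at $w_k$ from disjoint batches of size $\lfloor D_{in}/n\rfloor$. Obtain $(Z_i,W_i)$ by applying Algorithm 2 to them with $v^2=2n\tilde\sigma^2/D_{in}$.
> 4. Let $g_k$ be the average of the $B$ vectors $G_i$ in (4) at $w=w_k$. Set $w_{k+1}=w_k-\eta g_k/\|g_k\|$, with $0/0=0$.
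>
> Return $w_\epsilon$ chosen uniformly from $w_0,\dots,w_{T-1}$.

This is a $K$-shot algorithm with $K=D_{in}+2D_o+2D_h$. Algorithm 2, which estimates a mean from i.i.d. samples $X_1,X_2,\dots$, has three ingredients.

**A phase statistic.** Write $\mathrm i=\sqrt{-1}$. For $\omega>0$ and real $y$, let $\chi(y)=-(\omega+\mathrm iy)/(\omega-\mathrm iy)$, a point of the unit circle. For an integer $M\ge2$, define
$$\Psi(y_1,\dots,y_M)=e^{-\omega}\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)[\zeta^k]\sum_{j=0}^{M}\frac{(-2\omega)^j}{j!}\prod_{l=1}^j\frac{\zeta\chi(y_l)}{1-\zeta\chi(y_l)}.\tag{5}$$
Here $[\zeta^k]$ extracts a Taylor coefficient at zero. Applied to independent copies of $Y$, this statistic estimates $e^{\mathrm i\mathbb EY}$.

**A refinement step.** Given $z\in\mathbb R^d$ and $0<R\le d^{-1/2}$, the routine $\mathrm{Refine}(z,R)$ sets
$$\omega=100\sqrt d/R,\qquad M=\lceil3\cdot10^5\,\omega\rceil.$$
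It draws $y$ uniformly from the ball $\mathbb B(z,2R)$, draws $\xi\sim\mathcal N(0,2\omega^2I)$, and uses $M$ fresh samples to compute
$$U=e^{-\mathrm i\xi^\top(y-z)}\,\Psi\big(\xi^\top(X_1-z),\dots,\xi^\top(X_M-z)\big).$$
It computes $U'$ in the same way, with the same $y$, a new $\xi$ and $M$ new samples. Let
$$Q=\operatorname{vol}(\mathbb B(z,2R))\,(2\omega^2/\pi)^{d/2}\operatorname{Re}(U\overline{U'}).$$
According to a fair coin, the routine returns either $(y,2Q)$ or $(z,2(1-Q))$.

**A median.** Given $2j+1$ points, $\mathrm{Med}$ returns one of them that minimizes the radius of the smallest closed ball centered at it containing at least $j+1$ of the points. This is the rule of Nemirovski and Yudin (1983).

> **Algorithm 2 (Signed mean estimator).** The input is $n$ samples and a variance bound $v^2$. Let $C_0=4\cdot10^8$.
>
> 1. If $n<C_0d$, return the sample mean with weight $1$.
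> 2. Divide all samples by $v$. Let $J$ be the largest integer with $C_0d2^J\le n$, and put $R_j=2^{j-J}d^{-1/2}$.
> 3. Let $Z_J$ be $\mathrm{Med}$ of five independent sample means, each of size $d2^J$.
> 4. For $j=J,\dots,1$, run $\mathrm{Refine}(Z_j,R_j)$ independently $2j+1$ times. Let $Z_{j-1}$ be $\mathrm{Med}$ of the returned points.
> 5. Return $vZ_0$, with weight equal to the product of all weights returned in step 4.

## 5 Theoretical Results

We work under Assumptions 5.2–5.6 of Fallah et al. (2020a), restated below. Matrix norms are operator norms, and $f=\mathbb E_i f_i$. The parameters $\Delta,L,\rho,\sigma,\tilde\sigma$ are positive, and $\sigma_H\ge0$. The letters $c,C$ denote positive absolute constants.

**Assumption 5.1.** $F(w_0)-\inf F\le\Delta$.

**Assumption 5.2.** Each $f_i$ is of class $C^2$ and has an $L$-Lipschitz gradient.

**Assumption 5.3.** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

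**Assumption 5.4.** $\mathbb E_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 5.5.** Sample gradients and Hessians are unbiased, and for all $i$ and $w$,
$$\mathbb E_\theta\|\nabla f_i(w,\theta)-\nabla f_i(w)\|^2\le\tilde\sigma^2,\qquad\mathbb E_\theta\|\nabla^2f_i(w,\theta)-\nabla^2f_i(w)\|^2\le\sigma_H^2.$$

Unless stated otherwise, $0<\alpha<1/L$. Put
$$\gamma=1-\alpha L,\qquad\kappa=1+\frac{\alpha^2\sigma_H^2}{D_h},\qquad L_0=4L+\frac{6\rho\alpha\sigma}{\gamma},\qquad L_1=\frac{\rho\alpha}{\gamma}.$$
All proofs are in the appendix.

### 5.1 Challenges in analyzing S-MAML

**(I) Large inner stepsizes.** Both the smoothness of $F$ and the variance of $G_i$ depend on the task gradients, which are unbounded. Bounding them by treating the inner step as a small perturbation restricts $\alpha L$. We instead compare each adapted gradient with that of the average loss.

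**Lemma 5.6.** *Under Assumptions 5.2–5.4, for all $w,w'$,*
$$\big(\mathbb E_i\|\nabla f_i(u_i)\|^2\big)^{1/2}\le\frac{\|\nabla F(w)\|+6\sigma}{\gamma},$$
$$\|\nabla F(w')-\nabla F(w)\|\le\big(L_0+L_1\|\nabla F(w)\|\big)\|w'-w\|.$$

**(II) Accuracy below the sampling error.** The weighted law must concentrate faster than a sample mean while remaining nonnegative. This must hold for every noise distribution of bounded variance, including those whose variance lies in a few unknown directions. The next lemma is the main technical step.

**Lemma 5.7.** *Let $X$ have mean $m$ and satisfy $\mathbb E\|X-m\|^2\le v^2$. Algorithm 2 uses at most $n$ copies of $X$ and returns a signed estimator with*
$$\mathbb E\big[W\|Z-m\|^2\big]\le Cv^2\min\Big\{\frac1n,\frac d{n^2}\Big\},\qquad|W|\le e^{Cn},\qquad\mathbb E\|Z-m\|^2\le Cv^2.$$

**(III) Large weights.** The weights can be exponentially large. Because the weighted law is a probability measure, their size affects only the variance, which more tasks can reduce.

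**Lemma 5.8.** *Suppose Assumptions 5.2–5.5 hold, and fix $w$. For each task, let $(Z_i,W_i)$ be a signed estimator with $|W_i|\le\bar W$, independent of the four batches in (4). Let*
$$s^2=\mathbb E[W_i\|Z_i-m_i\|^2],\qquad\bar s^2=\mathbb E\|Z_i-m_i\|^2<\infty,$$
*where the expectations include $i\sim p$. Then*
$$\|\mathbb EG_i-\nabla F(w)\|\le4\Phi(\alpha s),$$
$$\big(\mathbb E\|G_i\|^2\big)^{1/2}\le C\kappa\bar W\Big(\frac{\|\nabla F(w)\|+\sigma}{\gamma}+\bar s+\frac{\tilde\sigma}{\sqrt{D_o}}\Big).$$

### 5.2 Convergence of S-MAML

**Theorem 5.9.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 5.1–5.5 hold and $0<\alpha<1/L$. Let $1\le n\le D_{in}$, $\Lambda=\kappa e^{Cn}$ and $B\ge(\Lambda/\gamma)^2$. For $\epsilon>0$, run S-MAML with*
$$\eta=\frac{\epsilon}{2(L_0+L_1\epsilon)},\qquad T=\Big\lceil\frac{8\Delta(L_0+L_1\epsilon)}{\epsilon^2}\Big\rceil.$$
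*Then*
$$\mathbb E\|\nabla F(w_\epsilon)\|\le C\,\Phi\big(r(D_{in},n)\big)+\frac{\Lambda}{\sqrt B}\Big(\frac\sigma\gamma+\frac{\tilde\sigma}{\sqrt{D_o}}+\frac{\tilde\sigma}{\sqrt{D_{in}}}\Big)+\epsilon.$$

Fallah et al. (2020a) assume $\alpha\le1/(6L)$ and $D_h\ge2\alpha^2\sigma_H^2$, which make $\gamma$ and $\kappa$ of constant order. Also $\Phi(r(D_{in},1))\le\tilde\sigma/\sqrt{D_{in}}$. Thus $n=1$ recovers the guarantee (2) and its iteration count, up to constants. Taking $n=D_{in}$ reduces the persistent error to at most $C\rho\alpha^2\tilde\sigma^2d/D_{in}^2$.

**Remark 5.10.** If the sample losses are $C^2$, the theorem also holds without Hessian evaluations. Replace each product $\tilde\nabla^2f_i(x,\mathcal D)y$ in (4), for $y\ne0$, by
$$\frac{\|y\|}{\delta}\Big(\tilde\nabla f_i\big(x+\delta y/\|y\|,\mathcal D\big)-\tilde\nabla f_i(x,\mathcal D)\Big),\qquad\delta=\frac1{\alpha\rho\sqrt B}.$$

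### 5.3 Optimality of S-MAML

**Theorem 5.11.** *Let $d\ge1$, $1\le n\le K$ and $0<\alpha\le1/L$, and put $\mathcal E=\Phi(r(K,n))$. There are two problems, with objectives $F^{(0)}$ and $F^{(1)}$ and a common initial point, that satisfy Assumptions 5.1–5.5 with $\sigma_H=0$ and $\Delta=\mathcal E^2/L$ and have the following property. The output $\hat w$ of every $K$-shot algorithm using at most $e^n/2$ tasks obeys*
$$\max_{b\in\{0,1\}}\mathbb E_b\|\nabla F^{(b)}(\hat w)\|\ge c\,\mathcal E.$$
*If $n=K$, this holds with no restriction on the number of tasks.*

All task losses in these two problems are strongly convex. When $n=K$, the two problems generate exactly the same distribution of data.

Let $\mathcal R(K,N)$ be the infimum, over $K$-shot algorithms using at most $N$ tasks, of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|$ under Assumptions 5.1–5.5.

**Corollary 5.12.** *Let $K\ge5$, $0<\alpha<1/L$ and $\Delta\ge\sigma^2/L$. Put $n_N=\min\{K,\lceil\log(2N)\rceil\}$. There are $N_0$ and $C'$, depending only on $\alpha,L,\rho,\sigma,\tilde\sigma,\sigma_H,\Delta$, such that for $N\ge N_0$,*
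$$c\,\Phi(r(K,n_N))\le\mathcal R(K,N)\le C\,\Phi(r(K,n_N))+C'N^{-1/8}.$$
*In particular, up to absolute constants,*
$$\lim_{N\to\infty}\mathcal R(K,N)\asymp\min\{\rho r^2,Lr\},\qquad r=\alpha\min\Big\{\sigma,\frac{\tilde\sigma}{\sqrt K},\frac{\tilde\sigma\sqrt d}{K}\Big\}.$$

With the other parameters fixed and $\epsilon$ small, $\Theta(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$ samples per task are therefore necessary and sufficient for $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$.

## 6 Conclusion

We determined the best gradient norm attainable for the one-step MAML objective with $K$ samples per task. For fixed task heterogeneity, it decays as $1/K$ until $K$ reaches the dimension, and as $d/K^2$ afterwards. Reaching the second rate takes many tasks, since their number enters only through $\min\{K,\log N\}$. We have not optimized the additive term $N^{-1/8}$, and we have not treated several inner steps.

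# Appendix

## A Intermediate results

**Lemma A.1.** *If at least $j+1$ of $2j+1$ points lie within distance $s$ of $m$, then their $\mathrm{Med}$ lies within $3s$ of $m$.*

*Proof.* A ball of radius $2s$ around one of these good points contains all of them. Hence the selected ball has radius at most $2s$. It contains a majority of the points, and so it contains a good point. ∎

**Lemma A.2.** *Run finitely many signed estimators in sequence on fresh samples and randomness, allowing the input of each to depend on the points returned earlier. Under the product of the weights, the returned points have the joint probability law obtained by composing the individual weighted laws.*

*Proof.* For two stages and bounded measurable $h$, conditioning on the first stage gives
$$\mathbb E[W_1W_2h(Z_1,Z_2)]=\mathbb E\Big[W_1\int h(Z_1,z_2)\,\mu_2(dz_2\mid Z_1)\Big]=\iint h(z_1,z_2)\,\mu_2(dz_2\mid z_1)\,\mu_1(dz_1).$$
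The general case follows by induction. ∎

**Lemma A.3.** *The statistic (5) satisfies $|\Psi|\le e^\omega2^M$. Let $Y_1,\dots,Y_M$ be independent copies of a real variable $Y$ with $\mathbb EY^2<\infty$. Then*
$$|\mathbb E\Psi|\le1,\qquad\big|\mathbb E\Psi-e^{\mathrm i\mathbb EY}\big|^2\le\frac{10}{M}\Big(\omega+\frac{\mathbb EY^2}{\omega}\Big).$$

*Proof.* The coefficient of $\zeta^k$ in the $j$-fold product in (5) is a sum of at most $2^k$ numbers of modulus one, and vanishes if $j>k$. Hence
$$|\Psi|\le e^{-\omega}e^{2\omega}\sum_{k<M}2^k\le e^\omega2^M.$$

On the open unit disc, define
$$S(\zeta)=\exp\Big(-\omega\,\mathbb E\frac{1+\zeta\chi(Y)}{1-\zeta\chi(Y)}\Big)=e^{-\omega}\exp\Big(-2\omega\,\mathbb E\frac{\zeta\chi(Y)}{1-\zeta\chi(Y)}\Big).$$
This function is analytic. The first fraction has nonnegative real part, so $|S|\le1$. Thus $S$ has boundary values almost everywhere and is their Poisson integral. By independence,
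$$\mathbb E\Psi=\sum_{k<M}\Big(1-\frac kM\Big)[\zeta^k]S=\int S\,\mathsf F,\qquad\mathsf F(\zeta)=\frac1M\Big|\sum_{k<M}\zeta^k\Big|^2.$$
Integrals here are over the unit circle with normalized arc length. The Fejér kernel $\mathsf F$ is a probability density, so $|\mathbb E\Psi|\le1$.

Let $\zeta_0=1-1/M$. The Poisson kernel at $\zeta_0$ satisfies
$$\mathsf P(\zeta)=\frac{1-\zeta_0^2}{(1-\zeta_0)^2+\zeta_0|1-\zeta|^2}\ge\frac{M}{1+M^2|1-\zeta|^2}.$$
Since $\mathsf F\le M$ and $\mathsf F(\zeta)|1-\zeta|^2\le4/M$, we get $\mathsf F\le5\mathsf P$.

Put $\tau=e^{\mathrm i\mathbb EY}$. The function $\operatorname{Re}(1-\bar\tau S)$ is nonnegative, so
$$|\mathbb E\Psi-\tau|^2\le2\operatorname{Re}(1-\bar\tau\,\mathbb E\Psi)\le10\int\operatorname{Re}(1-\bar\tau S)\,\mathsf P\le10|S(\zeta_0)-\tau|.\tag{6}$$
With $\lambda=(1-\zeta_0)/(1+\zeta_0)\le1/M$ and $x=Y/\omega$, direct calculation gives
$$\frac{1+\zeta_0\chi(Y)}{1-\zeta_0\chi(Y)}=\frac{\lambda-\mathrm ix}{1-\mathrm i\lambda x}=-\mathrm ix+\frac{\lambda(1+x^2)}{1-\mathrm i\lambda x}.$$
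The exponential is $1$-Lipschitz on the closed left half-plane. Therefore $|S(\zeta_0)-\tau|\le\omega\lambda(1+\mathbb Ex^2)$, and (6) finishes the proof. ∎

We will use the volume bound
$$\operatorname{vol}(\mathbb B(0,s))\le(2\pi es^2/d)^{d/2}\quad\text{in }\mathbb R^d,\tag{7}$$
which follows from $\Gamma(x+1)\ge(x/e)^x$.

**Lemma A.4.** *Let $\mathbb EX=m$ and $\mathbb E\|X-m\|^2\le1$. For every $z$ and every $0<R\le d^{-1/2}$, $\mathrm{Refine}(z,R)$ is a signed estimator. Its point lies in $\mathbb B(z,2R)$, and its weight has modulus at most $e^{CM}$. If $\|z-m\|\le R$, its weighted law gives mass at least $31/32$ to $\mathbb B(m,R/6)$.*

*Proof.* The point lies in $\mathbb B(z,2R)$ by construction. By (7) and Lemma A.3,
$$|Q|\le(16e\cdot10^4)^{d/2}e^{2\omega}4^M.$$
Since $d\le\omega\le M$, the weight bound follows.

For fixed $\xi$, let $a(\xi)$ be the expectation of $\Psi(\xi^\top(X_1-z),\dots,\xi^\top(X_M-z))$. Then $|a|\le1$. Given $y$, the variables $U$ and $U'$ are independent with the same mean. The weighted law is therefore
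$$\mathbf 1_{\mathbb B(z,2R)}(y)\,k(y)\,dy+\Big(1-\int_{\mathbb B(z,2R)}k\Big)\delta_z,\tag{8}$$
where
$$k(y)=(2\omega^2/\pi)^{d/2}\Big|\mathbb E_{\xi\sim\mathcal N(0,2\omega^2I)}\big[e^{-\mathrm i\xi^\top(y-z)}a(\xi)\big]\Big|^2.$$

Let $g(\xi)=(2\pi\omega^2)^{-d/4}e^{-\|\xi\|^2/(4\omega^2)}$, so that $g^2$ is the density of $\mathcal N(0,\omega^2I)$. Comparing Gaussian normalizations shows that $k(y)=|\widehat{ga}(y-z)|^2$, where the hat is the unitary Fourier transform. By Plancherel's theorem,
$$\int k=\int g^2|a|^2\le1.$$
Thus (8) is a probability measure.

Now suppose $\|z-m\|\le R\le1$, and put $a_0(\xi)=e^{\mathrm i\xi^\top(m-z)}$. We have
$$\int g(\xi)^2\,\mathbb E\big(\xi^\top(X-z)\big)^2d\xi=\omega^2\,\mathbb E\|X-z\|^2\le2\omega^2.$$
Lemma A.3 and Plancherel's theorem give
$$\|\widehat{ga}-\widehat{ga_0}\|_{L^2}^2\le30\omega/M\le10^{-4}.$$
The function $y\mapsto|\widehat{ga_0}(y-z)|^2$ is the density of $\mathcal N(m,I/(4\omega^2))$. By Markov's inequality, its mass outside $\mathbb B(m,R/6)$ is at most $9d/(\omega R)^2=9\cdot10^{-4}$. The triangle inequality in $L^2(\mathbb B(m,R/6))$ now yields
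$$\int_{\mathbb B(m,R/6)}k\ge\big(\sqrt{1-9\cdot10^{-4}}-10^{-2}\big)^2\ge\frac{31}{32}.$$
Finally, $\mathbb B(m,R/6)\subset\mathbb B(z,2R)$. ∎

## B Proof of Lemma 5.6

Let $u=w-\alpha\nabla f(w)$ and $e_i=\nabla f_i(u_i)-\nabla f(u)$. Then
$$\|e_i\|\le\alpha L\|\nabla f_i(w)-\nabla f(w)\|+\|\nabla f_i(u)-\nabla f(u)\|.$$
The point $u$ does not depend on $i$, so Assumption 5.4 gives $(\mathbb E\|e_i\|^2)^{1/2}\le2\sigma$. Also $\gamma I\preceq A_i\preceq2I$, and
$$\nabla F(w)=\mathbb E[A_i]\nabla f(u)+\mathbb E[A_ie_i].$$
Hence $\gamma\|\nabla f(u)\|\le\|\nabla F(w)\|+4\sigma$. The first claim follows from
$$(\mathbb E\|\nabla f_i(u_i)\|^2)^{1/2}\le\|\nabla f(u)\|+2\sigma.$$

Let $A_i',u_i'$ be the corresponding quantities at $w'$. Since $\|u_i'-u_i\|\le2\|w'-w\|$,
$$\begin{aligned}\|A_i'\nabla f_i(u_i')-A_i\nabla f_i(u_i)\|&\le\|A_i'\|\,L\|u_i'-u_i\|+\|A_i'-A_i\|\,\|\nabla f_i(u_i)\|\\&\le\big(4L+\alpha\rho\|\nabla f_i(u_i)\|\big)\|w'-w\|.\end{aligned}$$
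Take expectations and apply the first claim. ∎

## C Proof of Lemma 5.7

By scaling, assume $v=1$. If $n<C_0d$, the sample mean has mean squared error at most $1/n\le C_0d/n^2$, and all claims hold. Suppose from now on that $n\ge C_0d$.

*Samples and weights.* At stage $j$, Refine has $M=M_j=3\cdot10^7\,d2^{J-j}$. Since $\sum_{j\ge1}(2j+1)2^{-j}=5$, the number of samples used is
$$5d2^J+\sum_{j=1}^J2(2j+1)M_j\le C_0d2^J\le n.$$
By Lemma A.4, the product of the weights has modulus at most $e^{Cn}$. By Lemma A.2, weighting by $W$ gives $(Z_J,\dots,Z_0)$ a probability law $\mathbb P^*$. Under $\mathbb P^*$, the point $Z_J$ has its ordinary distribution. Given the earlier stages, the points returned at stage $j$ are independent with law (8).

*The initial point.* Write $e_j=\|Z_j-m\|$ and $n_0=d2^J$. Chebyshev's inequality and Lemma A.1 give
$$\mathbb P(e_J>3s)\le\binom53(n_0s^2)^{-3}.$$
Integrating this tail yields $\mathbb Ee_J^4\le C/n_0^2$.

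Stage $j$ moves the point by at most $2R_j$. Thus, for every outcome,
$$e_0\le e_j+4R_j\qquad(0\le j\le J).\tag{9}$$
Taking $j=J$ proves the unweighted bound $\mathbb Ee_0^2\le C$.

*The weighted error.* For $j\ge1$, let $E_j=\{e_j\le R_j,\ e_{j-1}>R_{j-1}\}$. By Lemma A.1, this event requires at least $j+1$ of the points returned at stage $j$ to miss $\mathbb B(m,R_j/6)$. Lemma A.4 gives
$$\mathbb P^*(E_j)\le2^{2j+1}32^{-(j+1)}\le8^{-j}.$$

If $e_J>R_J$, then (9) gives $e_0\le5e_J$. If $e_J\le R_J$, then either $e_0\le R_0$ or some $E_j$ occurs, and in the latter case $e_0\le5R_j$. Consequently,
$$\mathbb E^*e_0^2\le R_0^2+25\sum_{j\ge1}8^{-j}4^jR_0^2+25\,\frac{\mathbb Ee_J^4}{R_J^2}\le\frac{C}{d\,4^J}.$$
By maximality of $J$, we have $2^J>n/(2C_0d)$. Thus $\mathbb E^*e_0^2\le Cd/n^2$. Since $d\le n$, this proves the lemma. ∎

## D Proof of Lemma 5.8

Let $\mu_i$ be the weighted law for task $i$. Averaging over the four batches in (4) gives
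$$\mathbb E[G_i\mid i]=A_i\int\big[\nabla f_i(w-\alpha z)-\alpha\nabla^2f_i(w-\alpha z)(m_i-z)\big]\mu_i(dz).$$
The bracket is the first-order Taylor approximation of $\nabla f_i(u_i)$ around $w-\alpha z$. Its error is at most
$$\min\big\{\tfrac12\rho\alpha^2\|z-m_i\|^2,\ 2L\alpha\|z-m_i\|\big\}.$$
Each $\mu_i$ is a probability measure, and $\|A_i\|\le2$. Integrating over $z$ and $i$, and using Cauchy–Schwarz for the second term, bounds the bias by
$$\min\{\rho\alpha^2s^2,\,4L\alpha s\}\le4\Phi(\alpha s).$$

For the second moment, let $\tilde H$ be a Hessian estimate at a fixed point from a batch of size $D_h$. For any fixed vector $y$, independence of the samples gives $\mathbb E\|(\tilde H-\mathbb E\tilde H)y\|^2\le\sigma_H^2\|y\|^2/D_h$. Hence
$$\mathbb E\|\alpha\tilde Hy\|^2\le\kappa\|y\|^2,\qquad\mathbb E\|(I-\alpha\tilde H)y\|^2\le4\kappa\|y\|^2.\tag{10}$$
Conditionally on $i$ and $(Z_i,W_i)$, we also have
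$$\begin{aligned}\mathbb E\|\tilde\nabla f_i(w-\alpha Z_i,\mathcal D_o)\|^2&\le2\|\nabla f_i(u_i)\|^2+2\|Z_i-m_i\|^2+\tilde\sigma^2/D_o,\\ \mathbb E\|\tilde\nabla f_i(w,\mathcal D_o')-Z_i\|^2&\le\|Z_i-m_i\|^2+\tilde\sigma^2/D_o.\end{aligned}$$
Substituting these bounds and (10) into (4) yields
$$\mathbb E\|G_i\|^2\le4\kappa\bar W^2\,\mathbb E\|V_i\|^2\le C\kappa^2\bar W^2\big(\mathbb E\|\nabla f_i(u_i)\|^2+\bar s^2+\tilde\sigma^2/D_o\big).$$
Lemma 5.6 completes the proof. ∎

## E Proof of Theorem 5.9

Write $r=r(D_{in},n)$ and $\Sigma=\sigma/\gamma+\tilde\sigma/\sqrt{D_o}+\tilde\sigma/\sqrt{D_{in}}$. We first show that, for an absolute constant $C_1$,
$$\mathbb E\big[\|g_k-\nabla F(w_k)\|\mid w_k\big]\le C_1\Phi(r)+\frac{\kappa e^{C_1n}}{\sqrt B}\Big(\frac{\|\nabla F(w_k)\|}{\gamma}+\Sigma\Big).\tag{11}$$
We use that $\Phi$ is increasing and that $\Phi(ax)\le a^2\Phi(x)$ for $a\ge1$.

*Case $r<\alpha\sigma$.* Each of the $n$ batch gradients has variance at most $v^2=2n\tilde\sigma^2/D_{in}$. Lemma 5.7 gives
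$$\alpha s\le Cr,\qquad\bar s\le C\tilde\sigma\sqrt{n/D_{in}},\qquad\bar W\le e^{Cn}.$$
Given $w_k$, the $B$ vectors $G_i$ are i.i.d. The expected error of their average is at most their bias plus $(\mathbb E\|G_i\|^2/B)^{1/2}$. Lemma 5.8 now gives (11), after absorbing $\sqrt n$ into the exponential.

*Case $r=\alpha\sigma$.* Condition also on $z$, and put $\delta_z=\|z-\nabla f(w_k)\|$. The $G_i$ are again i.i.d., with $\bar W=1$ and $s=\bar s\le\sigma+\delta_z$. Since $\alpha L<1$,
$$\Phi(\alpha s)\le4\Phi(\alpha\sigma)+4\Phi(\alpha\delta_z)\le4\Phi(r)+4\delta_z.$$
Moreover, $\mathbb E[\delta_z\mid w_k]\le(\sigma+\tilde\sigma/\sqrt{D_{in}})/\sqrt B$. Applying Lemma 5.8 and averaging over $z$ proves (11).

Choose the constant in the theorem to satisfy $C\ge\max\{4C_1,C_1+3\}$. Because $B\ge(\Lambda/\gamma)^2$, the right side of (11) is at most
$$\tfrac18\|\nabla F(w_k)\|+\beta,\qquad\beta:=C_1\Phi(r)+\frac{\Lambda\Sigma}{8\sqrt B}.$$

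For all vectors $x,g$, we have $x^\top g/\|g\|\ge\|x\|-2\|g-x\|$. Integrating the second inequality of Lemma 5.6 along the step therefore gives
$$F(w_{k+1})\le F(w_k)-\eta\|\nabla F(w_k)\|+2\eta\|g_k-\nabla F(w_k)\|+\frac{\eta^2}2\big(L_0+L_1\|\nabla F(w_k)\|\big).$$
Our stepsize satisfies $L_1\eta\le1/2$ and $L_0\eta\le\epsilon/2$. Taking expectations,
$$\mathbb EF(w_{k+1})\le\mathbb EF(w_k)-\frac\eta2\,\mathbb E\|\nabla F(w_k)\|+2\eta\beta+\frac{\eta\epsilon}4.$$
Sum over $k$ and use $T\ge4\Delta/(\eta\epsilon)$ to obtain
$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(w_k)\|\le\frac{2\Delta}{\eta T}+4\beta+\frac\epsilon2\le4\beta+\epsilon.\qquad∎$$

*Proof of Remark 5.10.* The finite difference equals
$$\int_0^1\tilde\nabla^2f_i(x+t\delta y/\|y\|,\mathcal D)\,y\,dt.$$
By Jensen's inequality it satisfies both bounds in (10). Its mean is within $\rho\delta\|y\|/2$ of $\nabla^2f_i(x)y$. Thus the second-moment bound of Lemma 5.8 is unchanged, and the bias grows by at most
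$$\alpha\rho\delta\,\bar W\big(\mathbb E\|V_i\|+\mathbb E\|\tilde\nabla f_i(w,\mathcal D_o')-Z_i\|\big).$$
Both expectations were bounded in Appendix D. Since $\alpha\rho\delta=B^{-1/2}$, inequality (11) remains valid with a larger $C_1$. ∎

## F Proof of Theorem 5.11

We need two distributions with equal moments and separated supports. To cover every value of $\sigma$, their standard deviations must be at most a constant times the separation.

**Lemma F.1.** *Let $1\le q\le n$ be integers and let $\delta=q^{3/2}/(20n)$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]^q$ such that:*

1. *Their supports are disjoint, and distinct points in the union of the supports are at distance at least $\delta$.*
2. *They agree on all polynomials of degree at most $n$.*
3. *Each satisfies $\mathbb E\|t-\mathbb Et\|^2\le(90\delta)^2$.*

*Proof.* Take a maximal $\delta$-separated subset of the cube. Balls of radius $\delta$ around its points cover the cube, so by (7) it has at least $(9n/q)^q$ points. The polynomials of degree at most $2n$ form a space of dimension
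$$\binom{2n+q}{q}\le(3en/q)^q<(9n/q)^q.$$
Hence some nonzero signed measure $\nu'$ on this subset annihilates all of them.

We localize $\nu'$ by multiplying it by a polynomial. Let $\ell=\lfloor n/q\rfloor$, and let $\mathsf K$ be the classical Fejér–Korovkin kernel
$$\mathsf K(\vartheta)\propto\Big|\sum_{k=0}^\ell\sin\frac{(k+1)\pi}{\ell+2}\,e^{\mathrm ik\vartheta}\Big|^2,$$
normalized to have mean one on the circle. It is even and nonnegative, has degree $\ell$, and the mean of $\mathsf K(\vartheta)\cos\vartheta$ is $\cos(\pi/(\ell+2))$.

For $\varphi\in[0,2\pi]^q$ and $t_j=\cos\vartheta_j$, put
$$P_\varphi(t)=\prod_{j=1}^q\frac{\mathsf K(\varphi_j-\vartheta_j)+\mathsf K(\varphi_j+\vartheta_j)}2.$$
This is a polynomial in $t$ of degree at most $q\ell\le n$, nonnegative on the cube. For uniform $\varphi$, we have $\mathbb E_\varphi P_\varphi(t)=1$. Write $\cos\varphi$ for the coordinatewise cosine. Using $(\cos\varphi_j-\cos\vartheta_j)^2\le2-2\cos(\varphi_j\pm\vartheta_j)$, we get
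$$\mathbb E_\varphi\big[\|t-\cos\varphi\|^2P_\varphi(t)\big]\le\frac{q\pi^2}{(\ell+2)^2}\le(20\pi\delta)^2.$$
Integrating against $|\nu'|$ shows that some $\varphi$ satisfies
$$\int P_\varphi\,d|\nu'|>0,\qquad\int\|t-\cos\varphi\|^2P_\varphi\,d|\nu'|\le(20\pi\delta)^2\int P_\varphi\,d|\nu'|.$$

The nonzero measure $P_\varphi\nu'$ annihilates polynomials of degree at most $n$. In particular, its positive and negative parts have equal mass. Normalize them to obtain $\nu_0$ and $\nu_1$. Properties 1 and 2 follow at once. Each measure has second moment about $\cos\varphi$ at most $2(20\pi\delta)^2\le(90\delta)^2$, which gives property 3. ∎

We now prove the theorem. Let $r=r(K,n)$ and $q=\min\{d,n\}$, and identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^d$. In problem $b$, a task is a point $t\sim\nu_b$ from Lemma F.1.

**Step 1: the data.** Put
$$\lambda=\frac{n}{e^2K},\qquad\tau=\frac r{2\alpha}\sqrt{\frac{Kn}q}.$$
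By (3), $\tau\le\tilde\sigma$. A data point of task $t$ is a vector $X$ with
$$\mathbb P(X=0)=1-\lambda,\qquad\mathbb P\Big(X=\pm\frac{\tau}{\sqrt\lambda}\mathbf e_j\Big)=\frac{\lambda(1\pm t_j)}{2q}\quad(1\le j\le q).$$
Then $\mathbb E\|X\|^2=\tau^2\le\tilde\sigma^2$, and the mean is $m_t=\tau\sqrt\lambda\,t/q$.

The points $\alpha m_t$, over both supports, are separated by at least
$$a:=\frac{\alpha\tau\sqrt\lambda\,\delta}{q}=\frac r{40e}.$$
By Lemma F.1, $m_t$ has the same mean $\bar m$ in both problems, and
$$\mathbb E_{\nu_b}\|m_t-\bar m\|^2\le(90a/\alpha)^2\le(r/\alpha)^2\le\sigma^2.\tag{12}$$

**Step 2: the losses.** Fix a smooth function $\psi_0:\mathbb R\to\mathbb R$ that equals $1$ near zero and vanishes on $[1/9,\infty)$. Let $\psi(x)=x_1\psi_0(\|x\|^2)$. It is supported in $\mathbb B(0,1/3)$ and has $\nabla\psi(0)=\mathbf e_1$. Its second and third derivatives have operator norm at most a constant $C_\psi\ge1$ independent of $d$. Define
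$$g=\frac{\min\{La/4,\ \rho a^2\}}{C_\psi},\qquad h_0(u)=ga\sum_{t\in\operatorname{supp}\nu_1}\psi\Big(\frac{u+\alpha m_t}a\Big).$$
Then $c\,\mathcal E\le g\le\mathcal E/2$. The summands have disjoint supports, so $\|\nabla^2h_0\|\le L/4$ and $\nabla^2h_0$ is $\rho$-Lipschitz. Moreover,
$$\nabla h_0(-\alpha m_t)=b\,g\,\mathbf e_1\qquad\text{for }t\in\operatorname{supp}\nu_b.\tag{13}$$

In both problems, use the sample loss
$$f_t(w,X)=h(w)+X^\top w,\qquad h(w)=\frac L4\|w\|^2-\Big(1-\frac{\alpha L}2\Big)\bar m^\top w+h_0(w).$$
We have $\frac L4I\preceq\nabla^2h\preceq\frac{3L}4I$. Together with (12) and the bound on $\mathbb E\|X\|^2$, this verifies Assumptions 5.2–5.5 with $\sigma_H=0$.

**Step 3: no point is nearly stationary for both problems.** Let $x=w-\alpha\nabla h(w)$, which does not depend on $b$. Then $F^{(b)}(w)=U_b(x)$, where
$$U_b(x)=\mathbb E_{\nu_b}f_t(x-\alpha m_t),\qquad\nabla U_b(x)=\frac L2x+\mathbb E_{\nu_b}\nabla h_0(x-\alpha m_t).$$
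Each $U_b$ is $L/4$-strongly convex and $3L/4$-smooth. By (13), $\nabla U_0(0)=0$ and $\nabla U_1(0)=g\mathbf e_1$. Hence
$$\|\nabla U_0(x)\|\ge\frac L4\|x\|,\qquad\|\nabla U_1(x)\|\ge g-\frac{3L}4\|x\|,$$
and so $3\|\nabla U_0(x)\|+\|\nabla U_1(x)\|\ge g$.

Now $\nabla F^{(b)}(w)=(I-\alpha\nabla^2h(w))\nabla U_b(x)$, and $I-\alpha\nabla^2h\succeq I/4$. We conclude that
$$\|\nabla F^{(0)}(w)\|+\|\nabla F^{(1)}(w)\|\ge\frac g{12}\qquad\text{for all }w.\tag{14}$$

Let $w_0$ be the fixed point of the contraction $\alpha\nabla h$, so that $x=0$ at $w_0$. Strong convexity gives
$$F^{(b)}(w_0)-\inf F^{(b)}\le2g^2/L\le\mathcal E^2/L.$$
This verifies Assumption 5.1. A translation moves $w_0$ to any prescribed point.

**Step 4: the data do not distinguish the problems.** Since $h$ is common to both problems, a sampled task reveals only its $K$ vectors $X$. The probability of an outcome with $k$ nonzero vectors is a polynomial in $t$ of degree at most $k$. By Lemma F.1, every outcome with $k\le n$ has the same probability in both problems.

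If $n=K$, the two data laws are therefore identical. In general, their total variation distance for one task is at most
$$\mathbb P(\mathrm{Bin}(K,\lambda)>n)\le\binom Kn\lambda^n\le(eK\lambda/n)^n=e^{-n}.$$
In either case of the theorem, the laws $\pi_0,\pi_1$ of $\hat w$ are within total variation distance $1/2$. Integrating (14) against the measure $\min\{\pi_0,\pi_1\}$ gives
$$\mathbb E_0\|\nabla F^{(0)}(\hat w)\|+\mathbb E_1\|\nabla F^{(1)}(\hat w)\|\ge\frac g{24}.$$
Since $g\ge c\,\mathcal E$, the theorem follows. ∎

## G Proof of Corollary 5.12

For the lower bound, either $n_N=K$ or $N\le e^{n_N}/2$, so Theorem 5.11 applies with $n=n_N$. Its problems belong to the class, because $\mathcal E\le L\alpha\sigma\le\sigma$ and $\Delta\ge\sigma^2/L$.

For the upper bound, let $C$ be the constant of Theorem 5.9, and take
$$D_o=D_h=1,\quad D_{in}=K-4,\quad n=\min\Big\{K-4,\Big\lfloor\frac{\log N}{8C}\Big\rfloor\Big\},\quad B=\lfloor\sqrt N/2\rfloor,\quad\epsilon=N^{-1/8}.$$
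Then $\Lambda\le\kappa N^{1/8}$. Once $N$ exceeds a threshold independent of $K$ and $d$, we have
$$n\ge\max\{1,c\,n_N\},\qquad B\ge(\Lambda/\gamma)^2,\qquad T\le\sqrt N.$$
The algorithm uses at most $2BT\le N$ tasks. Since $K-4\ge K/5$, the radius $r(K-4,n)$ is at most an absolute constant times $r(K,n_N)$. The remaining terms in Theorem 5.9 are at most $C'N^{-1/8}$. Letting $N\to\infty$ proves the last claim. ∎
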